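# THE CRITICAL GAIN EXPONENT FOR RECURSIVE ESTIMATORS WITH PAIRWISE INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Recursive estimators of a $p$-dimensional parameter with gains $n^{-\gamma}$, $1/2<\gamma\le1$, are studied. The update satisfies Lipschitz and growth conditions, and its mean is a gradient which is bounded away from zero outside each neighborhood of a well-separated minimum. For identically distributed, pairwise independent data, strong convergence is guaranteed if and only if $\gamma>p/(p+1)$. Under a mixingale condition with rate $k^{-r}$, $r>1/2$, it is guaranteed if and only if $\gamma>p/(p+2r)$. Necessity is shown by a stationary ergodic example, with bounded smooth updates, which diverges with positive probability. The same failure occurs in a nonlinear regression model where least squares is consistent.

AMS Subject Classification: 62L20.

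Key Words and Phrases: Stochastic approximation, pairwise independence, mixingales, uniform convergence, nonlinear regression.

## 1. Introduction.

We ask how slowly the gains may decrease in the recursion

$$x_{n+1}=x_n-n^{-\gamma}H_nh(x_n,\xi_n),\qquad x_n\in\mathbb R^p,\quad \tfrac12<\gamma\le1, \tag{1.1}$$

when the data $\xi_n$ are dependent and the iterates are not projected. Ruppert, in the report listed below, studied $\gamma=1$ in order to remove the projection from the regression estimator of Albert and Gardner (1967). Exponents $\gamma<1$ have since become standard through iterate averaging (Polyak and Juditsky (1992)).

Two assumptions drive Ruppert's argument. His A4 is a second-moment maximal inequality for each fixed function of the data. His A6 is equicontinuity in $\xi$, uniformly over all $x$ in $\mathbb R^p$, which allows an appeal to Ranga Rao (1962). Together they cover every $\gamma>1/2$ (see Section 3).

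We determine when A6 is needed. Take $H_n=\mathrm{Id}$ and assume the regularity conditions C1 and C2 below. If $\gamma>p/(p+1)$, then A6 can be discarded (Theorem 3.1). If $1/2<\gamma<p/(p+1)$, it cannot even be weakened to equicontinuity for bounded sets of $x$ (Theorem 4.1). The counterexample is stochastic gradient descent on $(1+\|x\|^2)^{1/2}$, with bounded, smooth, unbiased gradients and stationary, ergodic, pairwise independent data. It also diverges at $\gamma=p/(p+1)$, where we verify A4 only without its maximum. For instance, the gain $n^{-2/3}$ is always safe for pairwise independent data when $p=1$, and can fail when $p=2$.

Earlier conditions on the gains do not involve $p$. For martingale errors with a variance bound, every $\gamma>1/2$ is allowed (Bertsekas and Tsitsiklis (2000)). The sharp exponents of Li (1994) and Nguyen et al. (2026) are determined by moments of the errors. For dependent data, Kushner and Clark (1978) prove convergence when the iterates are known to be bounded. Borkar et al. (2021) and Liu, Chen and Zhang (2025) prove boundedness for Markov data, but they require a stable rescaled mean field at infinity, which excludes bounded updates. We know of no earlier example forcing the admissible gains to depend on the dimension.

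The exponent has a simple explanation. With bounded updates, crossing a unit cube at time $n$ takes at least of order $n^\gamma$ steps. A variance bound permits the data to be biased in a given cube for that long with probability of order $n^{-\gamma}$. About $n^{p(1-\gamma)}$ cubes are within reach, so one biased cube can be present at all times when $p(1-\gamma)\ge\gamma$. The work is to make that cube carry the iterate outward while the data remain stationary.

Two ingredients are borrowed. Producing a drift from alternating vector fields is the Lie bracket device of control theory (Sussmann and Liu (1991)). Mixing constant strings with balanced ones is a standard route to pairwise independence; see Benjamini, Gurel-Gurevich and Peled (2012). Janson (1988) gives stationary pairwise independent counterexamples to the central limit theorem.

## 2. Notation and assumptions.

The $\xi_n$ take values in a Polish space $\Xi$ carrying a probability measure $\mu$. All functions are Borel, and limits of random variables are almost sure. We write $\nu g$ for $\int g\,d\nu$, $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the maximum norm. Put

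$$\bar h(x)=\mu h(x,\cdot),\qquad w(x)=1+\|\bar h(x)\|.$$

Labels beginning with A refer to Ruppert's assumptions. Ours are as follows.

**C1.** $\bar h=\nabla V$, where $V(0)=0$. For each $\varepsilon>0$, both $V$ and $\|\bar h\|$ have positive infimum on $\{\|x\|>\varepsilon\}$.

**C2.** There is a function $b$ with $\mu b^2<\infty$ such that
$$\|h(x,\xi)\|\le b(\xi)w(x),\qquad \|h(x,\xi)-h(y,\xi)\|\le b(\xi)\|x-y\|.$$

**C3.** There is a constant $C$ such that, whenever $g\in L^2(\mu)$ and $\mu g=0$,
$$E\Big(\sum_{i=m}^nc_ig(\xi_i)\Big)^2\le C\,\mu g^2\sum_{i=m}^nc_i^2$$
for all $m\le n$ and all constants $c_i$.

**C4.** For a given $s\ge1$ and each $\varepsilon>0$,
$$P\Big(\Big|\sum_{i=n+1}^{n+\ell}g(\xi_i)\Big|>\varepsilon\ell\Big)=O(\ell^{-s}),$$
uniformly in $n$ and in $g$ with $|g|\le1$ and $\mu g=0$.

**C5.** The $H_n$ are random symmetric matrices with eigenvalues between positive random variables $\underline\lambda$ and $\bar\lambda$. For a given $\beta\in(1/2,1]$ there are integers $1=n(1)<n(2)<\cdots$ with $n(k+1)-n(k)\asymp n(k)^\beta$ and
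$$\max_{n(k)\le i<n(k+1)}\|H_i-H_{n(k)}\|\to0.$$

REMARKS. Assumption A4 is C3 with a maximum over partial sums inside the expectation, and A11 corresponds to the second part of C5. Constant $H_n$ satisfy C5 for every $\beta$.

By Chebyshev's inequality, C3 implies C4 with $s=1$. If each $\xi_n$ has law $\mu$, pairwise independence gives C3. Likewise, $2m$-wise independence gives C4 with $s=m$, by taking moments of order $2m$.

NOTATION. When each $\xi_n$ has law $\mu$, let $\mathcal F_n=\sigma(\xi_i:i\le n)$ and
$$\psi(k)=\sup\{\|E(g(\xi_n)\mid\mathcal F_{n-k})\|_{L^2}:\ n\ge1,\ \mu g=0,\ \mu g^2=1\}.$$
The mixingale condition is
$$\psi(k)=O(k^{-r}),\qquad r>\tfrac12. \tag{2.1}$$

REMARKS. Theorem 1.6 of McLeish (1975) bounds the expected maximal squared partial sum of adapted variables $U_i$ by a constant times $\sum c_i^2$, provided that $\|E(U_i\mid\mathcal F_{i-k})\|_{L^2}\le|c_i|(k+1)^{-r}$ for all $k\ge0$ and some $r>1/2$. Thus (2.1) implies A4.

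It also implies C4 for $1\le s<2r$. To see this, take $m=\lceil\ell^{s/(2r)}\rceil$. The sum of the $\ell$ terms $E(g(\xi_i)\mid\mathcal F_{i-m})$ exceeds $\varepsilon\ell/2$ in modulus with probability $O(\psi(m)^2)=O(\ell^{-s})$. The remainders are bounded martingale differences along each residue class modulo $m$. By Azuma's inequality, the corresponding probability for their sum is $O(me^{-c\ell/m})$ for some $c>0$.

Ruppert writes $h(x,\xi)=h_1(x,\xi)h_2(x)$, where $h_1$ has a continuous, square integrable envelope, and A6 concerns the family $\{h_1(x,\cdot)\}$. For scalar $h_2$, his A7 and A8 give $h_2=O(w)$, so his assumptions imply ours. For vector $h_2$, such a growth bound has to be added.

Indeed, let $p=1$, $V(x)=(1+x^2)^{1/2}-1$, and let $\xi_n=\pm1/2$ be independent and symmetric. Take
$$h(x,\xi)=V'(x)+\xi x,\qquad H_n=1-\xi_n(\log(n+2))^{-1/2}.$$
Then A1 to A11 hold with $h_2(x)$ the vector $(1,x)$. But $P_n=\prod_{i\le n}(1-H_i\xi_i/i)$ satisfies $\log P_n=\frac12(\log n)^{1/2}+O(1)$, and $x_{n+1}/P_n\ge x_1-2\sum_{i\ge1}(iP_i)^{-1}$. The series converges, so for large $x_1$ the recursion diverges with positive probability.

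## 3. General results.

Throughout this section C1 to C5 hold, and
$$s\min(\beta,\gamma)>p(1-\gamma). \tag{3.1}$$
By subdividing the blocks in C5, we may assume that $1/2<\beta<\gamma$ and $s\beta>p(1-\gamma)$. Constants in pathwise estimates may be random.

NOTATION. Put
$$\ell_k=n(k+1)-n(k),\qquad \rho_k=\ell_kn(k)^{-\gamma},\qquad t_k=\rho_1+\dots+\rho_k,$$
so that $\rho_k\to0$ and $t_k\to\infty$. Let $y_k=x_{n(k)}$ and $w_k=w(y_k)$. Let $\mu_k$ be the empirical measure of the $\xi_i$ with $n(k)\le i<n(k+1)$, and set
$$D_k(x)=\|\mu_kh(x,\cdot)-\bar h(x)\|/w(x).$$

Since $\sum_k\ell_k^{-1}\le C\sum_nn^{-2\beta}<\infty$, C3 gives
$$\mu_kg\to\mu g\quad\text{for each }g\in L^2(\mu). \tag{3.2}$$
Hence the $D_k$ are uniformly bounded and their numerators are uniformly Lipschitz. Using a countable dense set, $D_k\to0$ uniformly on compact sets. Also, $\bar h$ and $w$ have Lipschitz constant $\mu b$, and $\bar h(0)=0$.

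**LEMMA 3.1.** *As $k\to\infty$,*
$$\max_{n(k)\le i\le n(k+1)}\|x_i-y_k\|=O(\rho_kw_k), \tag{3.3}$$
$$y_{k+1}=y_k-\rho_kH_{n(k)}\,\mu_kh(y_k,\cdot)+o(\rho_kw_k), \tag{3.4}$$
$$V(y_{k+1})\le V(y_k)-\underline\lambda\rho_k\|\bar h(y_k)\|^2+\{\bar\lambda D_k(y_k)+o(1)\}\rho_kw_k^2. \tag{3.5}$$

PROOF. By C2, the maximum $M_k$ in (3.3) satisfies $M_k\le\bar\lambda\rho_k(\mu_kb)(w_k+M_k)$. This gives (3.3). Replacing $x_i$, $H_i$ and $i^{-\gamma}$ by their values at $i=n(k)$ throughout the block costs $o(\rho_kw_k)$, by C2, C5 and (3.3). This is (3.4), and (3.5) follows because $\nabla V$ is Lipschitz. □

**LEMMA 3.2.** *For each $\varepsilon>0$ there are $\delta>0$ and random open sets $\mathcal B_k\subset\mathbb R^p$ such that*

(i) $\sup_uP(u\in\mathcal B_k)=O(\ell_k^{-s})$;

(ii) *for all large $k$ and all $x$, $D_k(x)>\varepsilon$ implies that $\mathcal B_k$ contains the ball of radius $\delta w(x)$ about $x$.*

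PROOF. Choose $\tau$ with $\mu(b\mathbf 1\{b>\tau\})<\varepsilon/8$. Put $g_u=h(u,\cdot)\mathbf 1\{b\le\tau\}/w(u)$ and
$$\mathcal B_k=\{u:\|\mu_kg_u-\mu g_u\|>\varepsilon/4\}.$$
Since $\|g_u\|\le\tau$, C4 gives (i). For large $k$, (3.2) shows that $\{D_k>\varepsilon/2\}\subset\mathcal B_k$ and $\mu_kb\le\mu b+1$. If $D_k(x)>\varepsilon$ and $\|u-x\|\le\delta w(x)$, then
$$D_k(u)\ge\frac{\varepsilon-(2\mu b+1)\delta}{1+\delta\mu b}.$$
This exceeds $\varepsilon/2$ for small $\delta$. □

We take $\delta\le1$ and $\delta\mu b\le1/2$ from now on.

**THEOREM 3.1.** *Under* C1 *to* C5 *and* (3.1), $x_n\to0$. *In particular,* (3.1) *is automatic when $\gamma=1$, and for constant $H_n$ it reduces to $\gamma>p/(p+s)$.*

PROOF. Suppose first that $\liminf\|y_k\|=0$. Take $\eta>0$ so small that $\{V\le\eta\}$ is bounded. There $D_k\to0$ uniformly, and $\|\bar h\|$ is bounded away from zero on $\{\eta/2\le V\le\eta\}$. By (3.5), for large $k$, $V(y_k)\le\eta$ implies $V(y_{k+1})\le\eta$. Thus $V(y_k)\to0$, and $x_n\to0$ by C1 and (3.3).

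It remains to exclude $\liminf\|y_k\|>0$. In that case $\|\bar h(y_k)\|\ge cw_k$ eventually, for some $c\in(0,1)$. Fix a positive rational $\varepsilon<\underline\lambda c^2/(2\bar\lambda)$; the almost sure statements below hold simultaneously for all rationals. Call $k$ *bad* if $D_k(y_k)>\varepsilon$.

*The case $p\ge2$.* Write $\langle x\rangle=3+\|x\|$, and define
$$\Delta_k=\int_{\mathcal B_k\cap\{\langle u\rangle\le2e^k\}}\frac{du}{\langle u\rangle^p\log\langle u\rangle}.$$
By Fubini's theorem, $E\Delta_k=O(\ell_k^{-s}\log k)$. Since $t_k=O(n(k)^{1-\gamma}\log n(k))$, Jensen's inequality gives
$$E\sum_k\rho_kt_k\Delta_k^{2/p}\le C\sum_nn^{1-2\gamma-2s\beta/p}\log^2(n+1)<\infty. \tag{3.6}$$

By (3.3), $\langle y_{k+1}\rangle\le(1+O(\rho_k))\langle y_k\rangle$, so $\langle y_k\rangle\le e^k$ eventually. On the ball of radius $\delta w_k$ about $y_k$ we have $\langle u\rangle\le2\langle y_k\rangle$. Lemma 3.2 therefore shows that, for large bad $k$,
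$$w_k^p\le C\Delta_k\langle y_k\rangle^p\log\langle y_k\rangle. \tag{3.7}$$

Put $S_k=3+\sum_{i<k}\rho_iw_i^2$. Then $t_k\le CS_k$. By (3.3) and the Cauchy–Schwarz inequality, $\langle y_k\rangle^2\le Ct_kS_k$. Summing (3.5), and using $V\ge0$ and then (3.7), we obtain
$$S_{k+1}\le C+C\sum_{i\le k,\ i\text{ bad}}\rho_iw_i^2\le C'+\sum_{i\le k}v_iS_i\log S_i,$$
where $C'\ge3$ and $v_i=C'\rho_it_i\Delta_i^{2/p}$.

Call the right side $G_{k+1}$. Then $G_{k+1}\le G_k(1+v_k\log G_k)$, whence $\log G_{k+1}\le(1+v_k)\log G_k$. By (3.6), $G_k$ is bounded. This contradicts $S_k\ge t_{k-1}\to\infty$.

*The case $p=1$.* Let $U(x)=|\int_0^xdu/w(u)|$. By (3.3), $U(y_k)$ changes by $O(\rho_k)$ in each block. Since $\bar h(x)$ has the sign of $x$, (3.4) shows that it decreases by at least a positive constant times $\rho_k$ if $k$ is large and not bad.

Now let $\Delta_k$ be the integral of $1/w$ over $\mathcal B_k\cap\{U\le t_k\log k\}$. As $U(y_k)=O(t_k)$, Lemma 3.2 bounds $\Delta_k$ away from zero for large bad $k$. Moreover,
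$$E\sum_k\rho_k\Delta_k/t_k\le C\sum_nn^{-\gamma-s\beta}\log(n+1)<\infty.$$
By Kronecker's lemma, the sum of $\rho_i$ over bad $i\le k$ is $o(t_k)$. Then $U(y_k)\to-\infty$, which is impossible. □

REMARK. Suppose Ruppert's assumptions hold with scalar $h_2$, including A6. His application of Ranga Rao's theorem, combined with (3.2), gives $\sup_xD_k(x)\to0$. There are then only finitely many bad blocks, and the proof works for every $\gamma>1/2$ without (3.1).

## 4. A divergent recursion.

Fix $p\ge2$ and $1/2<\gamma\le p/(p+1)$, and put $s_0=p(1-\gamma)/\gamma\ge1$. Distances in this section are in the maximum norm.

We first construct four potentials which sum to zero but attract when applied in rotation. On $\mathbb R$ let
$$X_0(y)=1,\quad X_1(y)=-y^2,\quad X_2(y)=-1,\quad X_3(y)=y^2.$$
By multiplying polynomials by a cutoff, choose $C^\infty$ functions $\phi_a$ on $\mathbb R^p$, $a\in\mathbb Z_4$, such that
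$$\phi_{a+2}=-\phi_a,\qquad \phi_a(y)=0\ \text{ for }|y|\ge9,\qquad \partial_i\phi_a(y)=-X_a(y^{(i)})\ \text{ for }|y|\le8.$$
Here $y^{(i)}$ is the $i$th coordinate of $y$.

**LEMMA 4.1.** *There are $\varepsilon_0>0$, $\delta_0\in(0,1/8)$, and a power of two $M$ with the following property. Let $\varepsilon\in[\varepsilon_0/8,\varepsilon_0]$, let $T\ge1/\varepsilon$ be an integer, and let $a\in\mathbb Z_4$. Suppose that*
$$y_{i+1}=y_i-\frac\varepsilon T\nabla\phi_{a+\lfloor i/T\rfloor}(y_i)+r_i,\qquad0\le i<4MT,$$
*where every sum of consecutive $r_i$ has norm at most $\delta_0$. If $|y_0|\le15/2$, then $|y_{4MT}|\le1/2$.*

PROOF. Take $\delta_0=(\varepsilon_0/8)^3$ and consider the first $4T$ steps. They move the point by $O(\varepsilon)$, so for small $\varepsilon_0$ it stays in $\{|y|\le8\}$. Subtracting the partial sums of the $r_i$ and applying Gronwall's inequality shows that omitting the $r_i$ changes $y_{4T}$ by $O(\varepsilon^3)$.

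Without the $r_i$ the coordinates decouple. Since $1/T\le\varepsilon$, $T$ steps with a field $X$ send $y$ to $y+\varepsilon X+\frac12\varepsilon^2X'X+O(\varepsilon^3)$. Composing these maps for $X_a,X_{a+1},-X_a,-X_{a+1}$ gives
$$y+\varepsilon^2(X_{a+1}'X_a-X_a'X_{a+1})+O(\varepsilon^3)=(1-2\varepsilon^2)y+O(\varepsilon^3)$$
for each $a$. Hence, for small $\varepsilon_0$,
$$|y_{4T}|-\tfrac14\le(1-2\varepsilon^2)(|y_0|-\tfrac14).$$
This can be iterated. If $M\ge128/\varepsilon_0^2$, then $|y_{4MT}|\le\frac14+8e^{-4}<\frac12$. □

NOTATION. Fix an integer $d\ge7$ with $2^{-d}\le\delta_0/2$, and put $K=2^{d+2}M\varepsilon_0$. Define
$$L_j=2^{\lfloor\gamma j\rfloor-d},\qquad T_j=\frac{L_j}{4M},\qquad W_j=\frac{2^j}{4L_j},\qquad R_j=\frac{W_j}{16}.$$
Choose $J$ so that these are integers and $R_j\ge32$ for $j\ge J$. The ratios $L_{j+1}/L_j$ and $R_{j+1}/R_j$ are 1 or 2, and
$$(2/R_j)^p\le2^{-p(1-\gamma)j}\le L_j^{-s_0}\le L_j^{-1}. \tag{4.1}$$

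Let $\mathbf e$ be the first unit vector. Let $q_J$ be any positive integer, and put
$$q_{j+1}=q_j+2R_j,\qquad Q_j=q_j\mathbf e+\{0,\dots,R_j-1\}^p.$$
Let $\Gamma_j$ be the smallest lattice box containing $Q_j\cup Q_{j+1}$. Its points are the *sites of stage $j$*. The distance between $\Gamma_j$ and $\Gamma_{j+2}$ exceeds $R_{j+1}$.

Let $\Xi$ be the compact group of arrays $\xi(j,c)\in\mathbb Z_4$, indexed by $j\ge J$ and $c\in\Gamma_j$. Let $\mu$ be its Haar measure. Define
$$V(x)=(1+\|x\|^2)^{1/2}-1,\qquad\Phi(x,\xi)=K\sum_{j\ge J}\sum_{c\in\Gamma_j}\phi_{\xi(j,c)}(x-c),\qquad h=\nabla(V+\Phi). \tag{4.2}$$
A bounded number of terms contribute at each $x$. Thus $\Phi$, $h$, and their $x$-derivatives of each order are bounded. Since $\mu\Phi(x,\cdot)=0$, C1 and C2 hold.

CONSTRUCTION. We define $\xi_n$ for all integers $n$ in four steps. Each random choice uses fresh independent randomness.

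*Step 1: the clock.* Let $\omega$ be a Haar distributed 2-adic integer, that is, a consistent family of uniform residues modulo the powers of two. For $m$ a power of two, an *$m$-block* is a set of $m$ consecutive integers whose first element $n$ satisfies $n+\omega\equiv0\pmod m$.

At stage $j$, the $2^j$-blocks are called *periods*, the $4L_j$-blocks *rounds*, and the $L_j$-blocks *slots*. A period has $W_j$ rounds, and a round has four slots.

*Step 2: the routes.* Attach to each $2^j$-block $I$, $j\ge J$, a point $A(I)$ uniform on $Q_j$. For a period $I$ of stage $j$, let $I^-$ be the preceding period and $I^+$ the $2^{j+1}$-block containing $I$. Put $A=A(I^-)$ and $B=A(I^+)$.

Each round of $I$ has a *moving site* and a *waiting site*. In round $i=0,\dots,W_j-3$ they are, respectively,
$$\Big\lfloor A+\frac i{W_j-3}(B-12\mathbf e-A)\Big\rfloor\quad\text{and}\quad B,$$
with integer parts taken coordinatewise. These two sites are at least 12 apart. Successive moving sites are at most 1 apart, since $|B-12\mathbf e-A|\le4R_j\le W_j-3$. In round $W_j-2$ both sites are $B-6\mathbf e$, and in the last round both are $B$. All these sites lie in $\Gamma_j$.

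The *target* of the first two slots of a round is its moving site. The target of the last two is its waiting site. Let $\nu_\sigma$ be the law of the target of slot $\sigma$, given $\omega$. Then
$$\nu_\sigma(c)\le(2/R_j)^p. \tag{4.3}$$
Indeed, one of $A,B$ enters the target with coefficient at least $1/2$. Given the other, at most two values of each of its coordinates can produce $c$.

*Step 3: the marks.* In each round, a fair coin selects one of the first two slots to be *active*. Another coin selects one of the last two. In an active slot $\sigma$, draw $N$ from the Poisson law with mean $\log2$, conditioned to be positive. *Mark* the target, and also $N-1$ *decoys* drawn independently from $\nu_\sigma$. Mark nothing in an inactive slot.

This Poisson law gives mass $1/2$ to zero. Given $\omega$, the points drawn in a single slot therefore form a Poisson process with intensity $(\log2)\nu_\sigma$. So its sites are marked independently, with probabilities
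$$\pi=\pi_\sigma(c)=1-2^{-\nu_\sigma(c)}\le L_j^{-s_0}\le L_j^{-1}. \tag{4.4}$$

Declare each unmarked site *balanced* with probability $(L_j-1)\pi/(1-\pi)$, which is at most one. Declare it *free* otherwise. Every site now has one of three types in each slot.

*Step 4: the values.* For each slot $\sigma$ of stage $j$ and each $c\in\Gamma_j$, draw a string $(\eta_n)_{n\in\sigma}$ in $\mathbb Z_4$ as follows.

- At a marked site, repeat a single uniform value.
- At a balanced site, take a uniformly random arrangement containing each value $L_j/4$ times.
- At a free site, take independent uniform values.

Finally, put
$$\xi_n(j,c)=\eta_n+\lfloor(n-\min\sigma)/T_j\rfloor\pmod4.$$

One observation will be used twice. Fix $n$, and let $I_j$ be the $2^j$-block containing it. At time $n$, stage $j$ uses the points attached to $I_j^-$ and $I_{j+1}$. These blocks are all distinct as $j$ varies. Therefore:

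(4.5) *Given $\omega$, the routes, marks and types in force at a fixed time are independent from stage to stage.*

**LEMMA 4.2.** *The sequence $\{\xi_n\}$ is stationary, ergodic and pairwise independent, with marginal law $\mu$. Moreover, $\psi(k)^2\le2k^{-s_0}$ for $k\ge1$.*

PROOF. A time shift replaces $\omega$ by $\omega+1$ and preserves the rules, so the sequence is stationary.

Let $\mathcal E,\mathcal E'$ be events depending on finitely many entries $\xi_n(j,c)$. Given $\omega$, $\mathcal E$ is independent of every sufficiently distant shift of $\mathcal E'$. Also, $P(\mathcal E'\mid\omega)$ depends only on a residue of $\omega$. The probabilities of the intersections thus converge in Cesàro mean to $P(\mathcal E)P(\mathcal E')$, which proves ergodicity.

The law of the sequence is unchanged when a fixed element of $\Xi$ is added to every term. Hence the marginal is $\mu$, and $E\chi(\xi_m)\overline{\chi'(\xi_n)}=0$ for distinct characters $\chi,\chi'$ of $\Xi$. For pairwise independence, it remains to treat $\chi=\chi'\ne1$ and $m\ne n$.

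Such a $\chi$ is a finite product of nontrivial characters of single coordinates. Condition on $\omega$. If $m$ and $n$ lie in different slots for one of these coordinates, the expectation is zero even given all types. Otherwise it factors over the coordinates, by (4.5) and Step 3.

For a nontrivial character of $\mathbb Z_4$, the correlation between two entries of a string is $1$ at a marked site and $0$ at a free one. It is $-1/(L_j-1)$ at a balanced site, because the character sums to zero over the string. Each factor is therefore a constant times
$$\pi-\frac{(L_j-1)\pi}{L_j-1}=0.$$

The same translation invariance shows that the variables $E(\chi(\xi_n)\mid\mathcal F_{n-k})$ are orthogonal for distinct $\chi$. It thus suffices to bound the mean square of each. Condition further on $\omega$ and all types. The conditional mean becomes a product of factors of modulus at most one, so we need bound only one factor, say of stage $j$.

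That factor vanishes unless $n-k$ and $n$ share a slot, which requires $k<L_j$. It vanishes at a free site. At a balanced site it is, up to a constant of modulus one, the average of the character over the unrevealed entries. There are at least $k$ of these, and they are negatively correlated, so its mean square is at most $1/k$. By (4.4), the required mean square is at most
$$L_j^{-s_0}\{1+(L_j-1)/k\}\le2L_j^{1-s_0}/k\le2k^{-s_0}.\qquad\square$$

**LEMMA 4.3.** *Let $m_j=2^{\lfloor j/4\rfloor}$. With probability one, the following hold for all large $j$ in every round of stage $j$ contained in $[2^j,2^{j+2})$.*

(i) *No decoy of stage $j$, and no marked site of stage $j\pm1$, is within distance $j$ of the round's moving or waiting site.*

(ii) *In each $m_j$-block, every unmarked coordinate of stages $j-1,j,j+1$ takes each value with frequency within $1/j$ of $1/4$.*

PROOF. There are $O(R_j)$ such rounds. Each meets a bounded number of slots of the three stages. By (4.3) and (4.5), the expected number of points violating (i) in one round is $O(j^pR_j^{-p})$. The total, $O(j^pR_j^{1-p})$, is summable because $p\ge2$.

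For large $j$, $m_j$ divides $T_{j-1}$, so the offset in Step 4 is constant on each $m_j$-block. Hoeffding (1963) shows that a frequency in a sample of size $m$, drawn with or without replacement, deviates from its mean by more than $t$ with probability at most $2e^{-2mt^2}$. Only $2^{O(j)}$ frequencies occur in (ii). The Borel–Cantelli lemma completes the proof. □

Now let $x_n$ follow (1.1), with $h$ given by (4.2) and $H_n=\mathrm{Id}$.

**LEMMA 4.4.** *For large $j$, consider a round with the properties in Lemma* 4.3. *Let $c,c'$ be its moving and waiting sites, in either order. Suppose that the iterate $x$ at the start of the round satisfies either*

(a) $|x-c|\le2$ *and* $|c-c'|\ge12$, *or*

(b) $|x-c|\le7$ *and* $c=c'$.

*Then the iterate at the end of the round is within distance $1$ of $c$.*

PROOF. Since $h$ is bounded and $L_jn^{-\gamma}\le2^{-d}$, the iterate stays within a fixed distance of $c$ during the round. Only stages $j-1,j,j+1$ contribute to $\Phi$ there. By Lemma 4.3(i), the only marked coordinate that can contribute is the target of an active slot of stage $j$.

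Let $u_n(x)$ be the contribution of the unmarked coordinates to $\nabla\Phi(x,\xi_n)$. By Lemma 4.3(ii) and $\sum_a\phi_a=0$, its average over an $m_j$-block is $O(1/j)$, uniformly in $x$ in this region. The $u_n$ are uniformly bounded and Lipschitz. The iterate moves by $O(m_j2^{-\gamma j})=o(1)$ in such a block, and the gain varies by a factor $1+o(1)$ in a slot. Hence all partial sums of $n^{-\gamma}u_n(x_n)$ within a slot are $o(1)$.

In a slot with first element $n_0$ and target $c^*$, we therefore have
$$x_{n+1}=x_n-\mathbf 1\{\text{active}\}\,Kn_0^{-\gamma}\nabla\phi_{\xi_n(j,c^*)}(x_n-c^*)+r_n.$$
Every sum of consecutive $r_n$ has norm at most $2^{-d}+o(1)\le\delta_0$. The term $2^{-d}$ comes from $\|\nabla V\|\le1$, and the $o(1)$ is uniform over slots and starting points.

If the slot is active and $c^*=c$, Lemma 4.1 applies with $T=T_j$ and
$$\varepsilon=KT_jn_0^{-\gamma}=\varepsilon_02^{\lfloor\gamma j\rfloor}n_0^{-\gamma}\in[\varepsilon_0/8,\varepsilon_0].$$
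Such a slot takes any point within $15/2$ of $c$ to within $1/2$ of $c$.

An inactive slot moves the iterate by at most $1/8$. In case (a), so does an active slot with target $c'$, provided it starts within $5/2$ of $c$. Indeed, by induction on $n$, the iterate then stays more than 9 from $c'$.

At least one of the four slots is active with target $c$. At most three slots precede the first of these, and at most three follow the last. The final distance is thus at most $1/2+3/8$. □

**THEOREM 4.1.** *Let $p\ge2$, $1/2<\gamma\le p/(p+1)$, and $H_n=\mathrm{Id}$. For the $h$ and $\{\xi_n\}$ constructed above, there is with probability one a nonempty open set of starting values for which*
$$\liminf_{n\to\infty}n^{\gamma-1}\|x_n\|>0. \tag{4.6}$$
*In particular, for some nonrandom $x_1$,* (4.6) *has positive probability.*

PROOF. Fix a realization and $j_0$ such that Lemmas 4.3 and 4.4 apply for $j\ge j_0$. Let $n_j$ be the unique first element of a $2^j$-block lying in $[2^j,2^{j+1})$, and call that block $I$. The first time after $I^+$ is $n_j+2^j$ or $n_j+2^{j+1}$. It therefore equals $n_{j+1}$. We claim that
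$$|x_{n_j}-A(I^-)|\le1\quad\text{implies}\quad|x_{n_{j+1}}-A(I^+)|\le1. \tag{4.7}$$

Apply Lemma 4.4(a) to the moving site in rounds $0,\dots,W_j-3$ of $I$, and Lemma 4.4(b) in the last two rounds. At the end of $I$ the iterate is within 1 of $B=A(I^+)$. If another period of stage $j$ remains in $I^+$, it has the same $B$. In that period apply part (a) to the waiting site, and then part (b) twice. This proves (4.7).

The conclusion of (4.7) is its hypothesis for $j+1$. If the hypothesis holds for $j_0$, then $x_n$ stays within a bounded distance of $\Gamma_j$ for $n_j\le n\le n_{j+1}$ and all $j\ge j_0$. Since $q_j\ge2R_{j-1}\ge2^{(1-\gamma)j}$ for $j>J$, (4.6) follows.

The map $x_1\mapsto x_{n_{j_0}}$ is continuous and at bounded distance from the identity. By Brouwer's theorem it is onto. The hypothesis for $j_0$ therefore holds on a nonempty open set of starting values. Every such set contains a rational point, and there are countably many of these, so one of them satisfies (4.6) with positive probability. □

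**COROLLARY 4.1.** *Let $p\ge1$, $1/2<\gamma\le1$, and $H_n=\mathrm{Id}$. Consider the recursions satisfying* C1 *and* C2 *in which every $\xi_n$ has law $\mu$.*

(i) *Pairwise independence guarantees strong convergence from every starting value if and only if $\gamma>p/(p+1)$. The same is true of* C3.

(ii) *For each $r>1/2$, condition* (2.1) *guarantees it if and only if $\gamma>p/(p+2r)$.*

*Neither threshold changes if the data are also required to be stationary, ergodic and pairwise independent, and $h$ to be a bounded gradient with bounded $x$-derivatives of every order.*

PROOF. Sufficiency follows from Theorem 3.1 and the remarks in Section 2. If either inequality fails, then $p\ge2$ and Theorem 4.1 applies. In case (ii) we then have $s_0\ge2r$, so Lemma 4.2 gives (2.1). □

REMARKS. The rate of escape in (4.6) is the largest possible for bounded $h$. Also, Theorem 3.1 shows that $2p$-wise independence restores the full range $\gamma>1/2$.

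To place the example in Ruppert's setting, identify $\Xi$ with a Cantor subset of $\mathbb R$. Extend $\Phi(x,\cdot)$ linearly across the gaps and as a constant on each outer half-line. Take $h_1=h$ and $h_2=1$. If $\gamma<p/(p+1)$, then $s_0>1$, so A4 holds, and A6 is the only one of A1 to A11 which fails. Even A6 holds on bounded sets of $x$, where only finitely many coordinates of $\xi$ matter.

## 5. Application to nonlinear regression.

For the model $Y_n=F(Z_n,\theta)+e_n$, consider the estimator
$$\hat\theta_{n+1}=\hat\theta_n+n^{-\gamma}\nabla F(Z_n,\hat\theta_n)[Y_n-F(Z_n,\hat\theta_n)], \tag{5.1}$$
where the gradient is taken in the parameter. With $\theta=0$, this is (1.1) with data $(Z_n,e_n)$ and
$$h(x,z,e)=\{F(z,x)-F(z,0)-e\}\nabla F(z,x).$$
Under C1 to C3, Theorem 3.1 gives strong consistency for $\gamma>p/(p+1)$. The regression structure does not improve this range, even when the errors are independent.

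**THEOREM 5.1.** *Let $p\ge2$ and $1/2<\gamma\le p/(p+1)$. There is a regression model satisfying* C1 *to* C3 *in which:*

(i) *$F$ is smooth in the parameter, with bounded gradient;*

(ii) *the $Z_n$ are stationary, ergodic and pairwise independent;*

(iii) *the $e_n$ are independent symmetric signs, independent of $\{Z_n\}$;*

(iv) *the least-squares estimator is strongly consistent;*

(v) *for some nonrandom $\hat\theta_1$, the estimator* (5.1) *satisfies $\|\hat\theta_n\|\to\infty$ with positive probability.*

PROOF. Use $V$, $\Phi$ and $\xi_n$ from Section 4. The bound on $\Phi$ does not depend on $q_J$. We may thus choose $q_J$ so large that $\Phi$ vanishes near $x=0$ and $|\Phi|\le V/2$ everywhere.

Let $\iota_n$ be independent and uniform on $\{1,\dots,p\}$. Take $\{\iota_n\}$ and $\{e_n\}$ independent of each other and of the construction in Section 4. Put $Z_n=(\xi_n,\iota_n)$, $\theta=0$, and
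$$F((\xi,\iota),x)=x^{(\iota)}\Big(\frac{2p}{2+V(x)}\Big)^{1/2}\Big(1+\frac{\Phi(x,\xi)}{V(x)}\Big)^{1/2},$$
with $\Phi/V=0$ near the origin. Then (ii), (iii) and C3 hold.

As $\|x\|\to\infty$, $F=O(\|x\|^{1/2})$, while its first and second derivatives are $O(\|x\|^{-1/2})$, uniformly in $z$. So (i) holds, and $h=(F-e)\nabla F$ is uniformly bounded and Lipschitz.

Since $\|x\|^2=V(2+V)$, the average of $F^2/2$ over $\iota$ is $V+\Phi$. Hence
$$h(x,Z_n,e_n)=\nabla(V+\Phi)(x,\xi_n)+v_n(x).$$
Given the construction of Section 4, the $v_n$ are independent and have mean zero. They are also uniformly bounded and Lipschitz. In particular, C1 and C2 hold.

Apply Hoeffding's inequality for bounded independent variables on a $1/j$-net of $\{|x|\le2^j\}$ with $2^{O(j)}$ points. With probability one, the averages of $v_n(x)$ over the $m_j$-blocks in $[2^j,2^{j+2})$ are $O(1/j)$, uniformly on that cube. Thus $v_n$ can be added to $u_n$ in the proof of Lemma 4.4. The proof of Theorem 4.1 now gives (v).

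Finally, least squares minimizes
$$S_n(x)=n^{-1}\sum_{i\le n}\{F(Z_i,x)^2-2e_iF(Z_i,x)\}\ \ge\ \frac{p}{2n(2+V(x))}\sum_{i\le n}(x^{(\iota_i)})^2-2.$$
Each value of $\iota_i$ has limiting frequency $1/p$. For large $n$, the right side is therefore positive outside a fixed ball, whereas $S_n(0)=0$. On that ball $S_n\to2V$ uniformly, by the ergodic theorem and the Lipschitz bounds. This proves (iv). □

## REFERENCES

ALBERT, A.E. and GARDNER, L.A., JR. (1967). *Stochastic Approximation and Nonlinear Regression*. M.I.T. Press, Cambridge, Mass.

BENJAMINI, I., GUREL-GUREVICH, O. and PELED, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

BERTSEKAS, D.P. and TSITSIKLIS, J.N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10 627-642.

BORKAR, V., CHEN, S., DEVRAJ, A., KONTOYIANNIS, I. and MEYN, S. (2021). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427.

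HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 13-30.

JANSON, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23 439-448.

KUSHNER, H.J. and CLARK, D.S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

LI, G. (1994). Almost sure convergence of stochastic approximation procedures. *Statist. Sinica* 4 361-372.

LIU, S.D., CHEN, S. and ZHANG, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.* 26. arXiv:2401.07844.

MCLEISH, D.L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3 829-839.

NGUYEN, H.H., NGUYEN, Q.D.T., NGUYEN, D.A. and MAGULURI, S.T. (2026). Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

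POLYAK, B.T. and JUDITSKY, A.B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30 838-855.

RANGA RAO, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33 659-680.

RUPPERT, D. Convergence of recursive estimators with applications to nonlinear regression. Technical report, University of North Carolina.

SUSSMANN, H.J. and LIU, W. (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *Proc. 30th IEEE Conf. Decision and Control* 437-442.
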